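\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}\ }
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\st}{st}

\title{Deterministic Distributed SDDM Solvers\\ with Optimal Dependence on the Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give two deterministic distributed solvers for linear systems in symmetric diagonally dominant M-matrices. The first sends $O(\log n)$-bit messages between neighbors. On a network with $n$ nodes and diameter $D$, and for polynomial condition number, it reaches constant accuracy in $O(D)+n^{1/2+o(1)}$ rounds. For every fixed $\delta>0$, it reaches accuracy $1/\mathrm{poly}(n)$ in $O(D+n^{1/2+\delta})$ rounds. The best earlier bound for general networks, $n^{o(1)}(D+\sqrt n)$, needed randomization. Our bound is optimal up to a constant factor on every network with $D\ge n^{1/2+\delta}$.

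The second solver uses R-Hop communication. Up to a subpolynomial factor, it replaces the leading term $\alpha\kappa/R$ of Tutunov, Bou-Ammar and Jadbabaie by $d_{\max}\sqrt\kappa/R$. Here $\kappa$ is the condition number, $\alpha$ bounds the size of an R-Hop neighborhood, and $d_{\max}$ is the maximum degree. As an application, we compute Newton directions for network flow optimization.
\end{abstract}

\section{Introduction}

Symmetric diagonally dominant systems arise in flow problems, in discretized elliptic equations and in learning on graphs. Spielman and Teng~\cite{ST} solved them in nearly linear time with a randomized algorithm. Chuzhoy et al.~\cite{CGL} later obtained almost linear time deterministically.

In the parallel setting, Peng and Spielman~\cite{PS} reached polylogarithmic depth with an inverse chain, built by alternately squaring and sparsifying the matrix. Kyng et al.~\cite{KLP} developed a related method based on block elimination. Murtagh et al.~\cite{MRSV} combined the chain with derandomized squaring~\cite{RV} to solve Laplacian systems in small space.

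In the distributed setting, Tutunov, Bou-Ammar and Jadbabaie~\cite{TBJ} implemented the chain without sparsification. With R-Hop communication, their deterministic solver for symmetric diagonally dominant M-matrices (SDDM) takes
\begin{equation}\label{eq:old}
O\Big(\Big(\frac{\alpha\kappa}{R}+\alpha R\,d_{\max}\Big)\log\frac1\epsilon\Big)
\end{equation}
time steps. Chebyshev iteration takes $O(\sqrt\kappa\log(1/\epsilon))$ one-hop rounds. Forster et al.~\cite{FGL} removed the polynomial dependence on $\kappa$. Their solver takes $n^{o(1)}(D+\sqrt n)\log(1/\epsilon)$ rounds in the CONGEST model, and they proved a lower bound of $\widetilde\Omega(D+\sqrt n)$. Anagnostides et al.~\cite{ALH} improved the upper bound on networks with good shortcuts. Both solvers rely on random walks and random minors, and both multiply $D$ by $n^{o(1)}$. Forster and de Vos~\cite{FV} gave a deterministic solver for the congested clique, where all pairs of nodes communicate directly. For CONGEST, we know of no earlier deterministic solver that takes $o(n)$ rounds on all weighted networks of small diameter.

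\step{Contributions:} We give a deterministic CONGEST solver that matches the lower bound up to a factor $n^{o(1)}$, and we remove this factor from the diameter term (Theorem~\ref{thm:one}). The second improvement is, to our knowledge, new for randomized algorithms as well. We also give an R-Hop solver whose leading term is proportional to $\sqrt\kappa/R$ and does not involve $\alpha$ (Theorem~\ref{thm:R}).

Both solvers use a new chain. To build one link, we square the matrix a few times, so that each new edge corresponds to a short walk. We then sort the walks into groups that overlap little and on which low-energy vectors are nearly constant, and we replace each group by a binary tree. Joining the links gives one larger SDDM matrix whose Schur complement is as close to the input as desired. Once about $\sqrt n$ of its variables are fixed, the remaining system can be solved without global communication.

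The plan of alternating elimination with a step that repairs congestion comes from~\cite{FGL}. Our squaring step adapts~\cite{RV,MRSV,KLP}, and preconditioning by trees on auxiliary vertices goes back to Gremban~\cite{Gre}. The grouping step uses the entropy argument of the cut-matching game of Khandekar et al.~\cite{KKOV}. Related games appear in~\cite{LS} for vertex cuts and in~\cite{MVC}, where an auxiliary graph also grows by matchings between its expander parts. Treating routes longer than $\sqrt n$ separately follows~\cite{KP}. We also use merge-and-reduce~\cite{BS} and additive Schwarz preconditioning~\cite{TW}.

\section{SDDM Systems and Distributed Tools}

\subsection{Problem Setting}

The network $\mathcal G$ is connected and has node set $V$, with $n\ge2$ nodes and $O(\log n)$-bit identifiers. We wish to solve
\[
M_0x=b_0,
\]
where $M_0$ is SDDM, that is, symmetric, positive definite and diagonally dominant with nonpositive off-diagonal entries. Off-diagonal entries are nonzero only on links of $\mathcal G$. Node $v$ knows its row of $M_0$ and its entry of $b_0$, and must output its entry of the answer.

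We choose units so that $I\preceq M_0\preceq\kappa I$ and $1\le\|b_0\|_\infty\le2$, and all nodes know $n$ and $\kappa$. Integer inputs of polynomial size can be rescaled to this form with $\kappa=n^{O(1)}$.

\begin{definition}[$\epsilon$-approximate solution]
Let $x^\star=M_0^{-1}b_0$. A vector $\tilde x$ is $\epsilon$-approximate if $\|\tilde x-x^\star\|_{M_0}\le\epsilon\|x^\star\|_{M_0}$, where $\|x\|_{M_0}^2=x\tr M_0x$.
\end{definition}

In a round of the \emph{CONGEST model}, each link carries $O(\log n)$ bits in each direction. In the \emph{R-Hop model}, a node may send words (real numbers or identifiers) to any node within $R$ hops whose identifier it knows. A round of this model costs as many \emph{time steps} as the largest number of words sent or received by one node. Thus a CONGEST round costs $O(d_{\max})$ time steps. Local computation is free in both models.

Let $L=\max\{L_0,\lceil\log_2(n\kappa)\rceil\}$, where $L_0$ is a sufficiently large absolute constant. The symbol $\Gamma$ denotes a quantity of the form
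\[
\Gamma=2^{O(L^{4/5}\log L)}=(n\kappa)^{o(1)},
\]
with an absolute constant that may change between occurrences.

\subsection{Splittings \& Approximations}

We write $M(x)=x\tr Mx$ and identify symmetric matrices with quadratic forms. Every SDDM matrix splits as
\[
M(x)=\sum_{e=uv}w_e(x_u-x_v)^2+\sum_vg_vx_v^2,\qquad w_e>0,\quad g_v\ge0 .
\]
The edges $e$ form the \emph{graph} of $M$, the first sum is its \emph{Laplacian part}, and the $g_v$ are its \emph{ground weights}. We have $M\preceq2\diag(M)$, where $\diag(M)$ is the diagonal part. We write $X\approx_aY$ for $a^{-1}X\preceq Y\preceq aX$. This relation is preserved by sums, inverses and congruences.

Let $A$ be SDDM on a disjoint union $F\cup T$, and let $A[F]$ be its principal submatrix on $F$. The Schur complement is given by $\Sc(A,T)(z)=\min\{A(x):x|_T=z\}$. Both $A[F]$ and $\Sc(A,T)$ are SDDM, and
\begin{equation}\label{eq:block}
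A^{-1}=\big(A[F]^{-1}\oplus0\big)+\Phi\,\Sc(A,T)^{-1}\Phi\tr,
\qquad
\Phi=\begin{pmatrix}-A[F]^{-1}A_{FT}\\ I\end{pmatrix}.
\end{equation}
In particular $A^{-1}[T]=\Sc(A,T)^{-1}$. The matrix $\Phi$ is nonnegative and has row sums at most one.

Suppose that $aA^{-1}\preceq Z\preceq a'A^{-1}$. Preconditioned with $Z$, Richardson iteration reaches accuracy $\epsilon$ in $O((a'/a)\log(1/\epsilon))$ steps, and Chebyshev iteration in $O(\sqrt{a'/a}\log(1/\epsilon))$ steps. Each step applies $A$ and $Z$ once and needs no inner products.

\subsection{Decompositions \& Sparsifiers}

We use the following results. The algorithms in the first three are deterministic CONGEST algorithms for graphs with at most $\nu$ vertices and $O(\log\nu)$-bit identifiers and messages.

\begin{fact}[{\cite[Theorem 1.1 and the tradeoff after it]{CS}}]\label{f:exp}
Let $0<\xi<1$ and $\sqrt{\log\log\nu/\log\nu}\le\beta<1$. In $\xi^{-O(1)}\nu^{O(\beta)}$ rounds one can delete at most a $\xi$ fraction of the edges so that every remaining component is a single vertex or has conductance at least $\phi=\xi^{O(1)}(\log\nu)^{-O(1/\beta)}$.
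\end{fact}

We call these components \emph{clusters}. We always take $\nu=2^{3L}$, $\beta=L^{-1/5}$ and $\xi=1/(6t^2)$ with $t=40L$. The algorithm then takes $\Gamma$ rounds, and $1/\phi=2^{O(L^{1/5}\log L)}$. A cluster $Q$ has diameter $O(L/\phi)$, and Cheeger's inequality gives, for every vector $y$,
\begin{equation}\label{eq:cheeger}
\min_a\sum_{p\in Q}\deg_Q(p)(y_p-a)^2\le2\phi^{-2}\sum_{pp'\in E(Q)}(y_p-y_{p'})^2 .
\end{equation}

\begin{fact}\label{f:nd}
(a)~\cite{CG} In $\log^{O(1)}\nu$ rounds one can color the vertices with $O(\log\nu)$ colors so that each component of a color class has diameter $\log^{O(1)}\nu$.

(b)~\cite[Theorem 2.12]{RG} For $k\ge1$, in $k\log^{O(1)}\nu$ rounds one can partition the vertices into parts with $O(\log\nu)$ colors so that distinct parts of one color are more than $k$ hops apart, and any two vertices of a part are within $k\log^{O(1)}\nu$ hops in the whole graph.
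\end{fact}

\begin{fact}[\cite{PR}]\label{f:mm}
In a graph of maximum degree $\Delta$, a maximal matching can be found in $O(\Delta+\log^*\nu)$ rounds.
\end{fact}

\begin{fact}[\cite{BSS}]\label{f:bss}
Given $0<\sigma<1$ and a weighted graph on $k$ vertices with Laplacian $\Lap$, one can deterministically compute a reweighted subgraph with $O(k/\sigma^2)$ edges whose Laplacian lies between $(1-\sigma)\Lap$ and $(1+\sigma)\Lap$.
\end{fact}

\section{Distributed SDDM Solvers}

We first state the two main results. Throughout, $\epsilon\in(0,\frac12]$.

\begin{theorem}\label{thm:one}
For every $\eta\in[\frac1n,\frac12]$, a deterministic CONGEST algorithm computes an $\epsilon$-approximate solution of $M_0x=b_0$ in
\[
O\left(\Big(D+\frac{\Gamma\sqrt n}{\eta^2}\Big)\left\lceil\frac{\log(1/\epsilon)}{\log(1/\eta)}\right\rceil\right)
\]
rounds, including all preprocessing. For $\kappa=n^{O(1)}$ this gives
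\begin{enumerate}
\item[(a)] $O(D)+n^{1/2+o(1)}$ rounds when $\epsilon\ge n^{-o(1)}$;
\item[(b)] $O(D+n^{1/2+\delta})$ rounds when $\epsilon\ge n^{-O(1)}$, for every fixed $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are the choices $\eta=\epsilon$ and $\eta=n^{-\delta/3}$.

\begin{theorem}\label{thm:R}
For every $R\ge1$, a deterministic R-Hop algorithm computes an $\epsilon$-approximate solution of $M_0x=b_0$ in
\[
\Gamma\,d_{\max}\Big(R+\Big(1+\frac{\sqrt\kappa}{R}\Big)\log\frac1\epsilon\Big)
\]
time steps. With full communication, that is $R\ge D$, it suffices to use $\Gamma d_{\max}\log(1/\epsilon)$ time steps.
\end{theorem}

We describe the chain, then the ``crude'' and ``exact'' one-hop solvers, and then the R-Hop solver.

\subsection{The Inverse Chain}

Put $r=\lceil L^{2/5}\rceil$ and $\tau=2^{-3L}$. We measure progress by the potential
\[
\Psi(M)=\sum_v\sqrt{M_{vv}} .
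\]

\begin{definition}[Tame matrix]
An SDDM matrix $M$ is \emph{tame} if its graph has maximum degree at most $L^5$, its edge and ground weights are multiples of $\tau$, its ground weights are at least $1$, and $\Psi(M)\le2^{2L}$.
\end{definition}

A tame matrix has at most $\Psi(M)$ rows, and its entries are at most $2^{4L}$. The chain starts from the matrix $N_0$ obtained by rounding the edge and ground weights of $M_0$ down to multiples of $\tau$ and adding $I$. Rounding removes a form that is at most $2n\tau I\preceq I$, so
\[
M_0\preceq N_0\preceq2M_0 .
\]
The next lemma constructs one link. It is proved in the appendix.

\begin{lemma}\label{lem:link}
There is $\gamma=2^{O(L^{1/5}\log L)}$ with the following property. Let $N$ be tame or equal to $N_0$, with vertex set $W$ and Laplacian part $\Lap$. In $\Gamma$ deterministic rounds on the graph of $N$, one can compute a set $U\subseteq W$, a diagonal matrix $C\succeq0$ supported on $U$, and a tame matrix $M'$ with Laplacian part $\Lap'$. The vertex set $W'$ of $M'$ is new and contains a copy $v'$ of each $v\in U$. Define
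\[
\Xi(x,z)=\sum_{v\in U}C_{vv}(x_v-z_{v'})^2,\qquad K(z)=\min_x\big[N(x)+\Xi(x,z)\big].
\]
Then:
\begin{enumerate}
\item[(1)] $C\preceq2\diag(N)$ and $N+C\succeq\Gamma^{-1}\diag(N+C)$.
\item[(2)] $K+\Lap'+I\approx_{L^{O(1)}}M'$.
\item[(3)] For every $x$ there is $z$ with $\Xi(x,z)=0$ and $(\Lap'+I)(z)\le\gamma\,(\Lap+I)(x)$.
\item[(4)] If $N$ is tame, then $\Psi(M')\le2^{-r/7}\Psi(N)$.
\item[(5)] Each vertex of $W'$ has a host in $W$, the host of $v'$ is $v$, and each vertex hosts $L^{O(1)}$ others. Each edge of $M'$ is assigned a path of length at most $\Gamma$ between its hosts in the graph of $N$. These paths lie in the union of $L^{O(1)}$ forests and use each edge $L^{O(1)}$ times.
\end{enumerate}
\end{lemma}

Set $V_0=F_0=V$. For $j=0,1,\dots$, apply Lemma~\ref{lem:link} to the matrix $N_j$ on $F_j$. This gives $U_j,C_j,\Xi_j,K_j$ and a matrix $M_{j+1}$ on a new set $V_{j+1}$, with Laplacian part $\Lap_{j+1}$.

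Following hosts down the chain places every vertex at a network node. Concatenating paths gives every edge a \emph{route} in the network. An edge is \emph{long} if its route has more than $\sqrt n$ hops, and \emph{short} otherwise. Both ends of a long edge are called \emph{terminals}. Let $F_{j+1}$ be the set of nonterminals in $V_{j+1}$, and put
\[
N_{j+1}=M_{j+1}[F_{j+1}] .
\]
This matrix is again tame. The chain stops at the first $d$ with $F_d=\emptyset$. Let $T$ be the set of all terminals and $F=\bigcup_jF_j$. An \emph{exchange} sends one $O(L)$-bit word in each direction along every short edge of every level, including level $0$.

\subsubsection{Length of the Inverse Chain}

\begin{lemma}\label{lem:length}
We have $d=O(L^{3/5})$, $\gamma^d\le\Gamma$ and $|T|\le\Gamma\sqrt n$, and each node holds at most $\Gamma$ vertices. Any $k$ simultaneous exchanges take $\Gamma(\sqrt n+k)$ CONGEST rounds. The chain can be built in $\Gamma\sqrt n$ rounds.
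\end{lemma}

\begin{proof}
By (4), $|F_j|\le\Psi(N_j)\le2^{2L-(j-1)r/7}$ for $j\ge1$. Hence $d=O(L/r)$, so both $\gamma^d$ and $L^{O(d)}$ are at most $\Gamma$. By (5), a node holds $L^{O(d)}$ vertices, and the routes traverse each link $L^{O(d)}$ times in total. A vertex is identified by its node and a local index, which takes $O(L)$ bits.

All routes of levels $j\ge1$ lie in the $L^{O(1)}$ forests used at level $1$. Their total length is therefore at most $\Gamma n$, and at most $\Gamma\sqrt n$ edges are long.

A message travels with a header that names its current edge and direction at each lower level. Every vertex knows the next edge of each path through it, so the header suffices for forwarding. In $\Gamma$ rounds we can move one word across every hop of every route. Pipelining then delivers $k$ words along all short routes in $\Gamma(\sqrt n+k)$ rounds.

All edges of $N_j$ are short. Running Lemma~\ref{lem:link} on $N_j$, and adding up route lengths along the new paths, thus takes $\Gamma$ exchanges. These costs add over the $d$ levels.
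\end{proof}

\subsubsection{The Extended Matrix}

Fix $\zeta\in[\frac1{6n},1]$, and let $\theta$ be the largest power of two that is at most $\zeta/(2d\gamma^d)$. For $x=(x^0,\dots,x^d)$ with $x^j\in\mathbb R^{V_j}$, define
\[
\widehat M(x)=M_0(x^0)+\sum_{j=0}^{d-1}\Big[\Xi_j(x^j,x^{j+1})+\theta\,(\Lap_{j+1}+I)(x^{j+1})\Big].
\]
This is an SDDM matrix on $F\cup T$ with $\widehat M\succeq\theta I$. Each of its edges with an end in $F$ is short or joins two vertices at the same node.

\begin{lemma}\label{lem:ext}
$M_0\preceq\Sc(\widehat M,V)\preceq(1+\zeta)M_0$.
\end{lemma}

\begin{proof}
The first inequality is immediate. For the second, start from $x^0$ and obtain $x^{j+1}$ from $x^j|_{F_j}$ by (3). All terms $\Xi_j$ then vanish. For $j\ge1$ the Laplacian part of $N_j$ is dominated by $\Lap_j$. The Laplacian part of $N_0$ plus $I$ is dominated by $2M_0$. By induction, $(\Lap_j+I)(x^j)\le2\gamma^jM_0(x^0)$ for $j\ge1$. The choice of $\theta$ completes the proof.
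\end{proof}

\subsection{One-Hop Distributed Solvers}

\subsubsection{``Crude'' Distributed Solver}

The crude solver approximately inverts $\widehat M[F]$. Its input is a vector $b=(b^0,\dots,b^{d-1})$ on $F$.

\step{Algorithm 1 (CrudeSolve).}
\begin{enumerate}
\item For $j=0,\dots,d-1$: compute $u^j=(N_j+C_j)^{-1}b^j$. For each $v\in U_j$ with $v'\notin T$, add $[C_ju^j]_v$ to $b^{j+1}_{v'}$.
\item For $j=d-1,\dots,0$: set $x^j=u^j+(N_j+C_j)^{-1}C_jz$, where $z_v=x^{j+1}_{v'}$ if $v\in U_j$ and $v'\notin T$, and $z_v=0$ otherwise.
\item Return $x$.
\end{enumerate}

To compute a vector \emph{accurately} means to compute it with additive error $2^{-cL}$, for an arbitrarily large constant $c$, from inputs of size $2^{O(L)}$.

\begin{lemma}\label{lem:crude}
Algorithm 1 applies a symmetric matrix $Z_0$ with
\[
\frac{\zeta}{\Gamma}\,\widehat M[F]^{-1}\preceq Z_0\preceq\Gamma\,\widehat M[F]^{-1}.
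\]
One can compute $Z_0b$ accurately with $\Gamma$ exchanges, and $\widehat M[F]^{-1}b$ accurately with $\Gamma/\zeta$ exchanges.
\end{lemma}

\begin{proof}
Set all terminal coordinates to zero. On $F_j\cup\dots\cup F_{d-1}$, define
\[
A_j(x)=N_j(x^j)+\sum_{i=j}^{d-1}\big[\Xi_i(x^i,x^{i+1})+(\Lap_{i+1}+I)(x^{i+1})\big].
\]
Then $\frac\theta2A_0\preceq\widehat M[F]\preceq A_0$ and $A_j[F_j]=N_j+C_j$. Minimizing over $x^j$ replaces $N_j+\Xi_j$ by $K_j$. By (2), the resulting Schur complement is within a factor $L^{O(1)}$ of $A_{j+1}$.

Let $\Phi_j$ be the matrix in~\eqref{eq:block} for this elimination. Algorithm 1 evaluates the recursion
\[
Z_j=\big((N_j+C_j)^{-1}\oplus0\big)+\Phi_jZ_{j+1}\Phi_j\tr ,
\]
where $Z_d$ is empty. Backward induction gives $Z_0\approx_{L^{O(d)}}A_0^{-1}$. Since $\theta\ge\zeta/\Gamma$, the stated inequalities follow.

The Jacobi iteration matrix of $N_j+C_j$ is nonnegative, so its spectral radius is its largest eigenvalue. By (1) this is at most $1-1/\Gamma$. Hence $\Gamma$ Jacobi steps apply $(N_j+C_j)^{-1}$ accurately.

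All dimensions, and the norms of all square matrices above, are $2^{O(L)}$. Products of consecutive $\Phi_j$ are nonnegative with row sums at most one. An error in an intermediate vector is therefore magnified by at most $2^{O(L)}$, and fixed-point words of $O(L)$ bits suffice.

Finally, Richardson iteration with preconditioner $Z_0$ applies $\widehat M[F]^{-1}$ accurately in $\Gamma/\zeta$ steps. Each step is a contraction in the $\widehat M[F]$-norm, so the rounding errors of the steps at most add up.
\end{proof}

\subsubsection{``Exact'' Distributed Solver}

Take $\zeta=\eta/6$. Let $S=\Sc(\widehat M,T)$, and let $\Phi$ be the corresponding matrix in~\eqref{eq:block}. Elect a root, build a breadth-first tree, and announce its depth $D_0\le D$. This takes $O(D)$ rounds~\cite{Pel}. Announcing the list of terminals takes $O(D+L|T|)$ more.

\begin{lemma}\label{lem:gather}
In $O(D)+\Gamma\sqrt n/\zeta^2$ rounds, the root can learn a matrix $\bar S\approx_{1+\zeta}S$.
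\end{lemma}

\begin{proof}
Column $s$ of $S$ is the restriction of $\widehat M\Phi e_s$ to $T$. It is obtained from one solve in $\widehat M[F]$, a product with $\widehat M_{TF}$, and the entries of $\widehat M[T]$, which the terminals know. Run these $|T|$ computations simultaneously. By Lemmas~\ref{lem:length} and~\ref{lem:crude}, every terminal knows its row of $S$ accurately after $(\Gamma/\zeta)(\sqrt n+|T|)\le\Gamma\sqrt n/\zeta$ rounds.

Represent ground weights by edges to one extra vertex whose value is zero. Each terminal forms a star from its ground edge and its edges to terminals with larger identifiers, replacing negative weight estimates by zero. These stars add up to $S$, with an error of norm $2^{O(L)-cL}$. Call them \emph{packets of rank $0$}.

Two packets of rank $i$ are merged into one of rank $i+1$ by adding them, applying Fact~\ref{f:bss} with accuracy $\zeta/L^2$, and rounding the weights to multiples of $2^{-cL}$. Ranks are at most $\log_2|T|=O(L)$, and $S\succeq\theta I$. So for large $c$, after any sequence of merges, the sum of the current packets is within a factor $1+\zeta$ of $S$.

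It remains to move the packets to the root while paying for the depth only once. Each packet fits in $P=|T|L^{O(1)}/\zeta^2$ messages. A nonroot node at depth $h$ reserves the rounds
\[
D_0-h+iP+1,\ \dots,\ D_0-h+(i+1)P
\]
for sending at most one packet of rank $i$ to its parent. The first message says whether there is such a packet.

The children of a node run exactly one round ahead of it. When its slot for rank $i$ begins, the node has received all packets of smaller rank and has done the merges for those ranks. It also knows which children are sending a packet of rank $i$. It thus knows how many packets of rank $i$ it will have. If this number is odd, it sends one of them, relaying an incoming packet message by message if necessary. It merges the others in pairs. After $D_0+O(LP)$ rounds all remaining packets are at the root, which adds them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
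Let $Z$ be the principal submatrix on $V$ of
\[
\big(\widehat M[F]^{-1}\oplus0\big)+\Phi\,\bar S^{-1}\Phi\tr .
\]
By~\eqref{eq:block} and Lemmas~\ref{lem:ext} and~\ref{lem:gather}, we have $Z\approx_{(1+\zeta)^2}M_0^{-1}$. Hence $I-ZM_0$ has norm at most $3\zeta=\eta/2$ with respect to $\|\cdot\|_{M_0}$.

To apply $Z$, we solve one system in $\widehat M[F]$ and send $|T|$ numbers to the root. The root applies $\bar S^{-1}$ and returns $|T|$ numbers, and we solve a second system in $\widehat M[F]$. With pipelining on the tree, an accurate application takes $O(D)+\Gamma\sqrt n/\eta$ rounds.

Start from $y_0=0$ and iterate
\[
y_{k+1}=y_k+\eta^ku_k,
\]
where $u_k$ is an accurate fixed-point value of $Z\,\eta^{-k}(b_0-M_0y_k)$. Neighbors send each other their entries of $u_k$, so each node can maintain its entry of the residual exactly.

We claim that $\|y_k-x^\star\|_{M_0}\le\eta^k\|x^\star\|_{M_0}$. Note that $\kappa^{-1/2}\le\|x^\star\|_{M_0}\le2\sqrt n$. If the claim holds for $k$, the scaled residual has size $2^{O(L)}$. For large $c$, the error in $u_k$ then has $M_0$-norm at most $\frac\eta2\|x^\star\|_{M_0}$. Together with the bound on $I-ZM_0$, this proves the claim for $k+1$. Thus $\lceil\log(1/\epsilon)/\log(1/\eta)\rceil$ iterations suffice. Adding the preprocessing costs of Lemmas~\ref{lem:length} and~\ref{lem:gather} gives the theorem.
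\end{proof}

\subsection{R-Hop Distributed Solvers}

\begin{lemma}\label{lem:full}
Suppose that any two nodes in the same component of the graph of $M_0$ are within $R$ hops in $\mathcal G$. After $\Gamma d_{\max}$ time steps of preprocessing, a fixed symmetric matrix $Z\approx_\Gamma M_0^{-1}$ can be applied in $\Gamma d_{\max}$ time steps.
\end{lemma}

\begin{proof}
Build the chain without declaring any edge long, so that $T=\emptyset$, and take $\zeta=1$. The bounds on $d$ and on the number of vertices per node are unchanged. The two ends of an edge lie at nodes of one component. These nodes learn each other's identifiers when the edge is created, and afterwards they communicate directly. Degrees above level $0$ are at most $L^5$, so an exchange costs at most $\Gamma d_{\max}$ time steps.

Run Algorithm 1 with real words and a fixed number of Jacobi steps, each run starting from zero. This is a symmetric linear map. By the error estimate in Lemma~\ref{lem:crude}, it is within a factor $2$ of $Z_0$. By Lemmas~\ref{lem:ext} and~\ref{lem:crude}, its principal submatrix on $V$ has the required property.
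\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:R}]
For $R\ge D$, combine Lemma~\ref{lem:full} with Chebyshev iteration. In general, let $h=\lfloor R/L^{c}\rfloor$ for a large constant $c$. If $h=0$, Chebyshev iteration without a preconditioner meets the bound, so assume $h\ge1$.

Apply Fact~\ref{f:nd}(b) with $k=2h+1$, at a cost of $\Gamma Rd_{\max}$ time steps. Let $q=O(L)$ be the number of colors, and let $\Omega_i$ be the set of nodes within $h$ hops of color $i$. A component of $\mathcal G[\Omega_i]$ lies within $h$ hops of a single part, so its nodes are within $R$ hops of each other. Put
\[
A=M_0+h^{-2}\diag(M_0),\qquad Y=\sum_{i=1}^q\big(A[\Omega_i]^{-1}\oplus0\big).
\]

\step{Claim:} $Y\approx_{O(q^3)}A^{-1}$.

By~\eqref{eq:block}, $Y\preceq qA^{-1}$. For the other direction, let $\psi_i(v)=\max\{0,1-\mathrm{dist}(v,\text{color }i)/h\}$ and $\chi_i=\psi_i/\sum_l\psi_l$. The denominator is at least one, so $\chi_i$ changes by at most $(q+1)/h$ across a link. The entrywise product $\chi_ix$ is supported on $\Omega_i$ and satisfies
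\[
A(\chi_ix)\le2A(x)+2(q+1)^2h^{-2}\diag(M_0)(x)\le O(q^2)A(x).
\]
For $x=A^{-1}b$, the Cauchy--Schwarz inequality gives
\[
A(x)=\sum_ib\tr(\chi_ix)\le\Big(Y(b)\sum_iA(\chi_ix)\Big)^{1/2}\le\big(O(q^3)\,Y(b)\,A(x)\big)^{1/2}.
\]
Since $A(x)=A^{-1}(b)$, the claim follows.

\smallskip
We have $I\preceq A[\Omega_i]\preceq2\kappa I$, so Lemma~\ref{lem:full} applies to each $A[\Omega_i]$. The sum of the resulting operators is within a factor $\Gamma$ of $A^{-1}$. Moreover $M_0\preceq A\preceq(1+\kappa/h^2)M_0$. Chebyshev iteration with this preconditioner therefore takes $\Gamma(1+\sqrt\kappa/R)\log(1/\epsilon)$ iterations, each of $\Gamma d_{\max}$ time steps.
\end{proof}

\subsection{Comparison to Existing Literature}

The following locality argument is standard.

\begin{lemma}\label{lem:lower}
On every network there is an SDDM matrix with $\kappa=O(n^3)$ for which every R-Hop solver with $\epsilon\le\frac12$ needs at least $D/R$ rounds. On a path this is $\Omega(\sqrt\kappa/R)$.
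\end{lemma}

\begin{proof}
Let $M_0=4nD\Lap_{\mathcal G}+I$, where $\Lap_{\mathcal G}$ is the unweighted Laplacian. Then $0\preceq M_0^{-1}-\frac1n\mathbf 1\mathbf 1\tr\preceq\Lap_{\mathcal G}^\dagger/(4nD)$. The diagonal entries of $\Lap_{\mathcal G}^\dagger$ are at most the largest effective resistance, hence at most $D$. So all entries of $M_0^{-1}$ lie in $[\frac3{4n},\frac5{4n}]$.

Let $u,v$ be $D$ hops apart and let $b_0=\pm e_u$. A $\frac12$-approximate solution satisfies
\[
|\tilde x_v-x_v^\star|\le\tfrac12\big([M_0^{-1}]_{uu}[M_0^{-1}]_{vv}\big)^{1/2}\le\tfrac5{8n}<|x_v^\star| .
\]
Thus $v$ learns a sign that initially only $u$ knows. On a path, $\kappa=O(D^2)$.
\end{proof}

Consider one-hop communication with $\kappa=n^{O(1)}$. Theorem~\ref{thm:one} with $\eta=\frac12$ attains the bound of~\cite{FGL} without randomness. For $\epsilon\ge n^{-O(1)}$ it is within $n^{o(1)}$ of their worst-case lower bound. If also $D\ge n^{1/2+\delta}$, part (b) and Lemma~\ref{lem:lower} determine the complexity to be $\Theta(D)$, where~\cite{FGL,ALH} give $Dn^{o(1)}$. On some networks, such as planar networks of diameter well below $\sqrt n$, the randomized solver of~\cite{ALH} remains faster.

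For R-Hop communication, note that $\alpha>R$ whenever $R\le D$. The bound~\eqref{eq:old} therefore never falls below $\kappa\log(1/\epsilon)$. The leading term of Theorem~\ref{thm:R} is proportional to $\sqrt\kappa/R$, and Lemma~\ref{lem:lower} shows that this dependence is necessary. With full communication, Theorem~\ref{thm:R} replaces the bound $O(n^2\log\kappa\log(1/\epsilon))$ of~\cite{TBJ} by $\Gamma d_{\max}\log(1/\epsilon)$.

Two qualifications apply. When $R$ or $\kappa$ is smaller than $\Gamma$, plain Chebyshev iteration may be the better choice. Also,~\cite{TBJ} charges for arithmetic as well as communication. The arithmetic per node in our R-Hop iterations obeys the bound of Theorem~\ref{thm:R}, but for the preprocessing we bound communication only.

\step{Special Cases:} Take arbitrary polynomially bounded weights and inverse polynomial accuracy. On a $k\times m$ grid with $m\ge k^{1+\delta}$, Theorem~\ref{thm:one} gives the optimal $O(m)$ rounds. On a barbell graph whose two cliques and connecting path each have $n/3$ nodes, it gives the optimal $O(n)$ rounds.

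\section{Distributed Newton Method for Network Flow Optimization}

Consider minimizing a sum of convex edge costs subject to flow conservation. In the dual Newton method of~\cite{TBJ}, the direction $p$ solves $\mathcal Hp=-g$. Here $g\perp\mathbf 1$ is the dual gradient, and $\mathcal H$ is the Laplacian of $\mathcal G$ whose weights are the reciprocals of the second derivatives of the costs. Suppose that these weights lie in a known interval $[w_-,w_+]$ with $w_+/w_-\le n^{O(1)}$, and that $g$ is scaled as $b_0$ was.

\begin{corollary}
For $\epsilon\ge n^{-O(1)}$ and fixed $\delta\in(0,1)$, a direction $\tilde p$ with $\|\tilde p-p\|_{\mathcal H}\le\epsilon\|p\|_{\mathcal H}$ can be computed deterministically in $O(D+n^{1/2+\delta})$ CONGEST rounds.
\end{corollary}

\begin{proof}
Let $u$ be the root and put $A=\mathcal H+w_-e_ue_u\tr$. Summing the equations $Ap=-g$ shows that $p_u=0$. Hence $\mathcal Hp=-g$ and $\|p\|_A=\|p\|_{\mathcal H}$. The Cauchy--Schwarz inequality along a path to $u$ gives $x_v^2\le nA(x)/w_-$ for every $v$. So $(n^2/w_-)A$ satisfies our assumptions with $\kappa=n^{O(1)}$. Apply Theorem~\ref{thm:one}(b) and use $\mathcal H\preceq A$.
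\end{proof}

\section{Conclusion}

Randomness is not needed to solve SDDM systems in an almost optimal number of CONGEST rounds, and inverse polynomial accuracy costs only a constant multiple of the diameter. The same chain turns R-Hop communication into a speedup by a factor $R/\Gamma$ in the leading term of Chebyshev iteration. We do not know whether the factor $\Gamma$ can be made polylogarithmic deterministically, or whether $O(D)+n^{1/2+o(1)}$ rounds suffice at inverse polynomial accuracy.

\appendix
\section{SDDM Solver Proofs}

This appendix proves Lemma~\ref{lem:link}.

\subsection{Squaring along Walks}

If an edge $e$ is associated with a walk, $\osc_e(x)$ denotes the largest value of $x$ on that walk minus the smallest.

\begin{lemma}\label{lem:square}
Let $N$ be tame with Laplacian part $\Lap$. In $\Gamma$ rounds on its graph, one can compute an SDDM matrix $H$ on the same vertices. It is given as a loopless multigraph whose edge and ground weights are multiples of $\tau$, and each edge has a walk between its ends in the graph of $N$. With $\bar C=\diag(H)$:
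\begin{enumerate}
\item[(a)] Each walk has length at most $2^r$, and each vertex lies on at most $\Gamma$ walks.
\item[(b)] $3^{-r}N\preceq H\preceq2N$ and $H^{-1}\preceq2r(N^{-1}+\bar C^{-1})$.
\item[(c)] $\sum_{e}w_e\osc_e(x)^2\le O(r^2)\Lap(x)$ for all $x$, where $e$ ranges over the edges of $H$.
\item[(d)] $\Psi(H)\le2^{-r/6}\Psi(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma=1/(100r)$ and $B=r^{4r}$. We construct $H_0=N,H_1,\dots,H_r=H$. In $H_0$, each edge is its own walk.

\step{One step.} Let $c_v=[H_i]_{vv}$. An edge at $v$ is \emph{light at $v$} if its weight is less than $c_v/B$. The vertex $v$ is a \emph{hub} if its light edges have total weight more than $\sigma^2c_v$, and is \emph{active} otherwise. The \emph{arms} of an active vertex are its ground weight and its at most $B$ edges that are not light at it.

For an arm $j$ of $v$, let $w_j$ be its weight and $y_j$ the value of $x$ at its other end, with $y_j=0$ for the ground. Put $\bar w_v=\sum_jw_j\le c_v$ and $a_v=\sum_jw_j(x_v-y_j)$. Lagrange's identity reads
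\begin{equation}\label{eq:lagrange}
-\frac{a_v^2}{4c_v}=-\frac{\bar w_v}{4c_v}\sum_jw_j(x_v-y_j)^2+\sum_{j<k}\frac{w_jw_k}{4c_v}(y_j-y_k)^2 .
\end{equation}
Add this form to $H_i$ for every active $v$. Each old weight loses at most half of its value, and a clique appears on the arms of each active vertex. Pairs that contain the ground arm become ground weights.

The vertex $v$ sparsifies the rest of its clique as follows. It numbers its edge arms so that $w_1\ge w_2\ge\cdots$ and regards them as distinct vertices. For each $l\ge0$, it applies Fact~\ref{f:bss} with accuracy $\sigma$ to the \emph{block} of pairs $j<k$ with $2^l<k\le2^{l+1}$. A retained pair becomes an edge whose walk is the concatenation of the walks of $j$ and $k$. Finally, all edge weights and all contributions to ground weights are rounded down to multiples of $\tau$, and loops and edges of weight zero are discarded. The result is $H_{i+1}$.

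The \emph{children} of an edge of $H_i$ are its surviving copy and the new edges formed from it.

\step{Proof of (a).} An edge has at most $2B+1$ children. So the walks of $H_i$ have length at most $2^i$ and traverse each edge of $N$ at most $(2B+1)^i\le\Gamma$ times in total. Degrees in $N$ are at most $L^5$, which gives (a). Each step needs only local computation and messages along the current walks, so the construction takes $\Gamma$ rounds.

\step{Proof of (b).} Let $E_i$ be diagonal, with entry $1/(4c_v)$ at active vertices and $0$ at hubs. Put $H_i'=H_i-H_iE_iH_i$. Let $\st_v(x)$ be the sum of the edge and ground terms of $H_i(x)$ at $v$. Then $\sum_v\st_v(x)\le2H_i(x)$, and by Cauchy--Schwarz both $[H_ix]_v^2$ and $a_v^2$ are at most $c_v\st_v(x)$. In particular $\frac12H_i\preceq H_i'\preceq H_i$.

\step{Claim:} $(1-4\sigma)H_i'\preceq H_{i+1}\preceq(1+4\sigma)H_i'$.

The claim implies $H_{i+1}\succeq H_i/3$, so by induction we may assume $H_i\succeq3^{-i}I$. At an active vertex, $[H_ix]_v-a_v$ is a sum over the light edges. Its square is therefore at most $\sigma^2c_v\st_v(x)$, and so $|[H_ix]_v^2-a_v^2|\le2\sigma c_v\st_v(x)$. Before sparsification, our form thus differs from $H_i'(x)$ by at most $\sigma H_i(x)$.

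By~\eqref{eq:lagrange}, the clique at $v$ is at most $\st_v(x)/4$. Sparsification therefore adds an error of at most $\frac\sigma2H_i(x)$. By (a), rounding adds at most $\Gamma\tau\|x\|^2\le\frac\sigma2H_i(x)$. The total is at most $2\sigma H_i(x)\le4\sigma H_i'(x)$, which proves the claim.

\smallskip
Both $(1+4\sigma)^r$ and $(1-4\sigma)^{-r}$ are less than $2$. Hence $H\succeq3^{-r}N$, and $H\preceq2H_i$ for every $i$. The latter gives $E_i\preceq\frac12\bar C^{-1}$. The matrix $X=H_i^{1/2}E_iH_i^{1/2}$ satisfies $0\preceq X\preceq I/2$, so $(I-X)^{-1}\preceq I+2X$. Equivalently, $(H_i')^{-1}\preceq H_i^{-1}+2E_i$. Iterating with the claim,
\[
H^{-1}\preceq2\Big(N^{-1}+2\sum_{i<r}E_i\Big)\preceq2N^{-1}+2r\bar C^{-1}.
\]

\step{Proof of (c).} Let $\Lambda_i$ be the Laplacian part of $H_i$. Apply Lagrange's identity to the edge arms of $v$ alone. It shows that their clique is dominated by the form that~\eqref{eq:lagrange} removes from these edges. Hence $\Lambda_{i+1}\preceq(1+\sigma)\Lambda_i$.

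In the clique at $v$, arm $j$ has weighted degree at most $w_j\bar w_v/(4c_v)$, which is the weight that $j$ loses at $v$. Sparsification raises degrees by a factor of at most $1+\sigma$. So the children of $j$ have total weight at most $(1+\sigma)w_j$.

For an edge $e=uu'$, let $\nabla_e=|x_u-x_{u'}|$. Let $\rho_e$ be the largest distance from a value of $x$ on the walk of $e$ to the set $\{x_u,x_{u'}\}$. Each parent $j$ of $e$ shares an end with $e$, and all values on the walk of $j$ are within $\rho_j+\nabla_j$ of the value at that end. Thus $\rho_e^2\le\sum_j(\rho_j+\nabla_j)^2$, summed over the one or two parents of $e$.

Let $\mu_i^2=\sum_ew_e\rho_e^2$, summed over the edges of $H_i$. The bound on the weight of children and Minkowski's inequality give
\[
\mu_0=0,\qquad\mu_{i+1}\le\sqrt{1+\sigma}\,\big(\mu_i+\sqrt{\Lambda_i(x)}\big).
\]
So $\mu_r\le2r\sqrt{\Lap(x)}$. Since $\osc_e(x)\le2\rho_e+\nabla_e$ and $\Lambda_r\preceq2\Lap$, part (c) follows.

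\step{Proof of (d).} Let $\Sigma_i=\sum_e\sqrt{w_e}$, summed over the edges of $H_i$. Then $\Sigma_0\le L^5\Psi(N)$.

A nonempty block $l$ of a clique has total weight at most $2^lw_{2^l}$. Its sparsifier has $O(2^l/\sigma^2)$ edges and at most twice that weight. By Cauchy--Schwarz, it contributes $O(2^l\sqrt{w_{2^l}}/\sigma)$ to $\Sigma_{i+1}$. The weights are sorted, so $\sum_l2^l\sqrt{w_{2^l}}\le2\sum_j\sqrt{w_j}$. Therefore $\Sigma_{i+1}\le O(r)\Sigma_i$, and
\[
\Sigma_i\le(O(r))^rL^5\,\Psi(N)\qquad\text{for all }i\le r .
\]

The light edges at $v$ have total weight at most $\sqrt{c_v/B}\sum_{e\ni v}\sqrt{w_e}$. A hub thus satisfies $\sqrt{c_v}\le\sigma^{-2}B^{-1/2}\sum_{e\ni v}\sqrt{w_e}$. Recall that $H\preceq2H_i$ and $B^{1/2}=r^{2r}$. The vertices that are hubs in at least one step contribute to $\Psi(H)$ at most
\[
\sum_{i<r}2\sqrt2\,\sigma^{-2}B^{-1/2}\,\Sigma_i\le2^{-r}\Psi(N).
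\]

At an active vertex, $[H_i']_{vv}\le\frac34c_v$. By the claim, a vertex that is active in every step has $\bar C_{vv}\le2(3/4)^rN_{vv}$. Finally, $2^{-r}+\sqrt2\,(3/4)^{r/2}\le2^{-r/6}$ for large $r$.
\end{proof}

\subsection{Grouping}

We will apply the next lemma to the intersection graph of the walks.

\begin{lemma}\label{lem:layers}
Let $X$ be a graph with at most $2^{3L}$ vertices and maximum degree at most $\Gamma$. In $\Gamma$ deterministic rounds on $X$, its vertices can be split into $O(L^3)$ layers with the following properties. Every component $g$ of the subgraph induced by a layer has diameter $L^{O(1)}$. If $y$ and $o\ge0$ satisfy $|y_p-y_{p'}|\le o_p+o_{p'}$ on all edges of $X$, then
\[
\sum_g\min_a\sum_{p\in g}(y_p-a)^2\le L^{O(1)}\phi^{-2}\sum_po_p^2 .
\]
\end{lemma}

\begin{proof}
We work in phases. Let $Y$ be the set of vertices that have no layer at the start of a phase. The phase builds matchings $\mathcal M_1,\dots,\mathcal M_t$ in $X[Y]$, where $t=40L$. Step $i$ is as follows.
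\begin{enumerate}
\item Apply Fact~\ref{f:exp} to the simple graph on $Y$ with edge set $\mathcal M_1\cup\dots\cup\mathcal M_{i-1}$.
\item Using Fact~\ref{f:mm}, let $\mathcal M_i$ be a maximal matching among the edges of $X[Y]$ that join different clusters.
\item Form a layer from the vertices that are unmatched in $\mathcal M_i$ and have no layer yet.
\end{enumerate}
All of $Y$ takes part in all $t$ steps.

\step{Claim:} In some step, more than half of $Y$ is unmatched.

Suppose not. For the analysis only, let $p_0$ be uniform on $Y$ and let $\omega_1,\dots,\omega_t$ be independent fair bits. If $\omega_i=1$ and $p_{i-1}$ is matched in $\mathcal M_i$, let $p_i$ be its partner. Otherwise let $p_i=p_{i-1}$. Every $p_i$ is uniform. The pairs $(p_{i-1},\omega_i)$ and $(p_i,\omega_i)$ determine each other, so the Shannon entropies in bits satisfy
\[
\Ent(p_i\mid p_0)=\Ent(p_{i-1}\mid p_0)+1-\Ent(\omega_i\mid p_0,p_i).
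\]

Consider the clusters of step $i$. At most $\xi t|Y|/2$ distinct earlier edges join different clusters. Each occurs in at most $t$ matchings, and each occurrence is traversed with probability $1/|Y|$. So $p_{i-1}$ lies outside the cluster of $p_0$ with probability at most $\xi t^2/2=1/12$.

Now guess that $\omega_i=1$ exactly when $p_i$ lies outside the cluster of $p_0$. The guess can fail only in the event just bounded, or when $p_{i-1}$ is unmatched and $\omega_i=1$. It fails with probability at most $\frac1{12}+\frac14=\frac13$. Fano's inequality gives $\Ent(\omega_i\mid p_0,p_i)<0.92$. Hence $\Ent(p_t\mid p_0)>0.08t>3L\ge\log_2|Y|$, a contradiction. This proves the claim.

\smallskip
So $O(L)$ phases assign every vertex, and they create $O(L^2)$ layers. Fix a layer, formed in step $i$. By maximality of $\mathcal M_i$, each of its components lies inside one cluster of step $i$. A cluster $Q$ with more than one vertex has degrees between $1$ and $t$, and its edges are edges of $X$. By~\eqref{eq:cheeger},
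\[
\min_a\sum_{p\in Q}(y_p-a)^2\le4t\phi^{-2}\sum_{p\in Q}o_p^2 .
\]
This also holds for single vertices. Use the minimizing $a$ for all components of the layer inside $Q$, and sum over clusters and layers. This gives the stated inequality.

Finally, split each layer into $O(L)$ layers by Fact~\ref{f:nd}(a). This bounds the diameters. It only refines the components, so the left side of the inequality does not increase.
\end{proof}

\subsection{One Link of the Chain}

\begin{proof}[Proof of Lemma~\ref{lem:link}]
If $N$ is tame, take $H$ from Lemma~\ref{lem:square}. Otherwise $N=N_0$, and we take $H=N_0$, which satisfies Lemma~\ref{lem:square}(b) trivially. Let $\bar C=\diag(H)$ and $U=\{v:\bar C_{vv}\ge1\}$. Let $C$ agree with $\bar C$ on $U$ and vanish elsewhere. Then
\begin{equation}\label{eq:small}
0\preceq\bar C-C\preceq I\preceq N .
\end{equation}
Write $H[U]=\Lap_U+G_U$, where $\Lap_U$ is the Laplacian part and $G_U$ is diagonal.

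For a set $g$ of edges of $H[U]$, let $s_{g,v}$ be the total weight of its edges at $v$, and put
\[
\Var_g(x)=\min_a\sum_vs_{g,v}(x_v-a)^2 .
\]

\step{Claim:} In $\Gamma$ rounds, the edges of $H[U]$ can be partitioned into groups $g$, arranged in $O(L^4)$ layers, such that
\begin{equation}\label{eq:poincare}
\sum_g\Var_g(x)\le L^{O(1)}\phi^{-2}\Lap(x)\qquad\text{for all }x .
\end{equation}
Moreover, each group has a \emph{territory}, which is a connected subgraph of the graph of $N$ that has diameter at most $\Gamma$ and contains the ends of the group's edges. Territories in one layer are vertex-disjoint.

\smallskip
The edges fall into $O(L)$ classes, each with weights in an interval $[w,2w)$. We treat the classes separately.

Suppose first that $N$ is not tame. Apply Fact~\ref{f:exp} to the class, then to the deleted edges, and so on. After $O(L)$ applications no edge is left. Each application gives one layer, and each cluster with an edge is both a group and its territory. Inequality~\eqref{eq:cheeger} gives~\eqref{eq:poincare}.

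Suppose now that $N$ is tame. Let $X$ have one vertex for each edge of the class, with two vertices adjacent when their walks share a vertex. By Lemma~\ref{lem:square}(a), $X$ has at most $2^{2L}\Gamma\le2^{3L}$ vertices and maximum degree at most $\Gamma$. One round on $X$ can be simulated in $\Gamma$ rounds by sending messages along the walks.

Apply Lemma~\ref{lem:layers}, and let the groups be the components of the layers. The territory of a group is the union of its walks. It has diameter at most $2^rL^{O(1)}$, and territories in one layer are disjoint by the definition of $X$.

Let $y_e$ be the value of $x$ at one fixed end of $e$, and let $o_e=\osc_e(x)$. Intersecting walks satisfy $|y_e-y_{e'}|\le o_e+o_{e'}$. The value at the other end of $e$ is within $o_e$ of $y_e$, so
\[
\Var_g(x)\le2w\min_a\sum_{e\in g}\big[3(y_e-a)^2+2o_e^2\big].
\]
Lemmas~\ref{lem:layers} and~\ref{lem:square}(c) now give~\eqref{eq:poincare}. This proves the claim.

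\step{The matrix $M'$.} For each group $g$, build a breadth-first tree of its territory. Number the vertices with $s_{g,v}>0$ in depth-first order of this tree. Repeatedly halving the list gives a binary tree of intervals, of depth $O(L)$. Its leaves are the copies $v'$, and its other intervals are new vertices that belong to $g$ alone. Join each nonroot interval $J$ to its parent by an edge of weight $s_J=\sum_{v\in J}s_{g,v}$. Let $\mathcal T_g$ be the Laplacian of this tree, and set
\[
\Lap'=\sum_g\mathcal T_g,\qquad M'=\Lap'+G_U+I .
\]
Here and below, forms on $U$ are evaluated at the copies. Each $v\in U$ meets $O(L^4)$ groups and lies in $O(L^5)$ intervals.

\step{Property (1).} By Lemma~\ref{lem:square}(b), $3^{-r}\diag(N)\preceq\bar C\preceq2\diag(N)$. With~\eqref{eq:small}, this gives $N+C\succeq\bar C\succeq3^{-r-1}\diag(N+C)$.

\step{Property (2).} The form $\bar K(z)=\min_x[N(x)+\bar C(x-z)]$ on $W$ has the matrix $(N^{-1}+\bar C^{-1})^{-1}$. Since $H\preceq2N$ and $H\preceq2\bar C$, we have $\bar K\succeq H/4$. Lemma~\ref{lem:square}(b) gives $\bar K\preceq2rH$. If $z$ vanishes outside $U$, then~\eqref{eq:small} gives $K(z)\le\bar K(z)\le2K(z)$. Hence $K\approx_{O(r)}H[U]$.

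Next let $z$ be any vector on $W'$, and let $z_g$ be its value at the root of $\mathcal T_g$. The Cauchy--Schwarz inequality along the paths from the leaves to the root gives
\[
\sum_{e=uv\in g}w_e(z_{u'}-z_{v'})^2\le2\sum_vs_{g,v}(z_{v'}-z_g)^2\le O(L)\,\mathcal T_g(z).
\]
So $\Lap_U\preceq O(L)\Lap'$, and
\[
K+\Lap'+I\ \approx_{O(r)}\ \Lap_U+M'\ \approx_{O(L)}\ M' .
\]

\step{Property (3).} Given $x$, put $z_{v'}=x_v$. For an interval $J$ of $g$, let $z_J$ be the mean of $x$ on $J$ with weights $s_{g,v}$. Then $\Xi(x,z)=0$. Decomposing the variance at each split gives $\mathcal T_g(z)=\Var_g(x)$. Also $z_J^2\le\sum_{v\in J}x_v^2$, so $\|z\|^2\le O(L^5)\|x\|^2$. By~\eqref{eq:poincare}, property (3) holds with $\gamma=L^{O(1)}\phi^{-2}$.

\step{Property (4) and tameness.} The diagonal entry of $M'$ at $v'$ is $C_{vv}+1\le2C_{vv}$. At a new vertex $J$ it is at most $2s_J+1\le3\sum_{v\in J}C_{vv}$. The square root is subadditive, so $\Psi(M')\le O(L^5)\Psi(H)$.

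If $N$ is tame, this is at most $2^{-r/7}\Psi(N)$ by Lemma~\ref{lem:square}(d). Otherwise it is at most $O(L^5)\,n\sqrt{2\kappa}\le2^{2L}$. The degrees of $M'$ are $O(L^4)\le L^5$, its weights are multiples of $\tau$, and its ground weights are at least one. Thus $M'$ is tame.

\step{Property (5).} Host each interval at its first vertex, and route the edges of $\mathcal T_g$ in the tree of the territory. The edge from an interval to its left half has an empty path. The path to its right half uses only edges of the depth-first tour between the first visits to the two hosts. For intervals of equal depth these pieces of the tour are disjoint, and the tour uses each edge twice. So the paths of $g$ use each tree edge $O(L)$ times.

The trees of one layer form a forest, which gives (5). The trees, the numbering, the sums $s_J$ and the forwarding tables are computed inside the territories, one layer at a time, in $\Gamma$ rounds.
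\end{proof}

\end{document}
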